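# Convergence and Impossibility Theorems for Common Solutions of Equilibrium and Fixed Point Problems via Explicit Bregman Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract** An algorithm of Jantakarn and Kaewcharoen sees a generalized mixed equilibrium problem only through a resolvent in which the monotone mapping $\psi$ is evaluated at the input point. We ask for which sets $\Lambda$ of step sizes the values of such resolvents on the constraint set suffice to find a solution that is also fixed by a given mapping. If $\inf\Lambda=0$, a modified shrinking projection method converges strongly in reflexive Banach spaces, under their hypotheses and with known bounds for the solution set and for $\psi$ on bounded sets. If $\inf\Lambda>0$, then in $\ell_p$, $1<p<\infty$, every algorithm, even a randomized one, has a solvable affine instance on which it almost surely fails to converge weakly to a common solution. For Lipschitz $\psi$ and quasi-nonexpansive mappings in Euclidean spaces, we also find the exact residual at which the worst-case number of evaluations changes from dimension-free to exponential in the dimension.

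**MSC:** 47H10; 47J25; 68Q17

**Keywords:** generalized mixed equilibrium problems; explicit resolvents; Bregman totally quasi-asymptotically nonexpansive mappings; oracle lower bounds

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Given $g:C\times C\to\mathbb R$, $\phi:C\to\mathbb R$ and $\psi:C\to E^*$, put

$$G(x,y)=g(x,y)+\langle\psi(x),y-x\rangle+\phi(y)-\phi(x).$$

The generalized mixed equilibrium problem asks for

$$x\in C\quad\text{such that}\quad G(x,y)\ge0,\ \forall y\in C, \tag{1.1}$$

and its solutions form the set $GMEP(g,\phi,\psi)$. The case $\phi=0$, $\psi=0$ is the equilibrium problem of Blum and Oettli [1]. The case $g=0$, $\phi=0$ is the variational inequality. For a mapping $T:C\to C$ with fixed point set $F(T)$, we seek a point of

$$\Omega=F(T)\cap GMEP(g,\phi,\psi).$$

In 2003, Takahashi and Toyoda [2] treated variational inequalities and nonexpansive $T$ in Hilbert spaces. They use $\psi$ only through the mappings $P_C(I-\lambda\psi)$, with $\lambda$ bounded away from zero, and they assume that $\psi$ is inverse strongly monotone.

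In 2006, Nadezhkina and Takahashi [3] allowed every monotone Lipschitz $\psi$ by adding an extragradient step $P_C(x-\lambda\psi(y))$ with $y\ne x$. The splitting methods of Tseng [4], Malitsky and Tam [5] and Cai and Zheng [6] likewise use values of $\psi$ separately from the backward step.

In 2016, Zhu and Huang [7] combined the Bregman resolvent of Reich and Sabach [8] with shrinking projections [9]. They obtained strong convergence for $\phi=0$, $\psi=0$ and Bregman totally quasi-asymptotically nonexpansive $T$.

In 2023, Jantakarn and Kaewcharoen [10] considered the full problem, with a resolvent attributed to Darvish [11]. For a Legendre function $f$, a step $\lambda>0$ and $x\in C$, let $R_\lambda x$ be the point $z\in C$ satisfying

$$\lambda\big[g(z,y)+\langle\psi(x),y-z\rangle+\phi(y)-\phi(z)\big]+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\ \forall y\in C. \tag{1.2}$$

We call $R_\lambda$ the *explicit resolvent*, because $\psi$ is evaluated at $x$. The case $\lambda=1$ is the form used in [10, (3.27) and (3.38)]. (Lemma 2.17 of [10] has $y-x$ in the term containing $\psi$, which we read as a misprint.) With suitable $\xi_n\to0$, their iteration is

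$$\begin{cases}x_1=u\in C,\quad u_n=R_1(T^nx_n),\\ Y_n=\{z\in C: D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ Z_n=\bigcap_{i=1}^nY_i,\quad x_{n+1}=proj^f_{Z_n}(u).\end{cases} \tag{1.3}$$

Theorem 3.1 of [10] states that $x_n\to proj^f_\Omega(u)$ for continuous monotone $\psi$. With $\psi(z)$ in place of $\psi(x)$ in (1.2), this follows by applying [7] to $G$. For the explicit resolvent it fails. Take $E=C=\mathbb R^2$, $f=\frac12\|\cdot\|^2$, $g=0$, $\phi=0$, $T=I$, $\xi_n=0$, and let $\psi$ be the rotation through a right angle. Then $\Omega=\{0\}$ and $\|R_1u\|=\sqrt2\|u\|$, so $Y_1$ excludes the solution whenever $u\neq0$.

This example concerns one iteration and leaves a more basic question open. *Can any algorithm find a point of $\Omega$ from values of explicit resolvents on $C$?* Let $\Lambda\subset(0,\infty)$ be the set of steps that may be used. We prove the following.

1. If $\inf\Lambda=0$, a modification of (1.3) converges strongly to $proj^f_\Omega(u)$. Besides the hypotheses of [10], it needs known bounds for $\Omega$ and for $\psi$ on bounded sets (Theorem 3.2).
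2. If $\inf\Lambda>0$ and $E=\ell_p$ with $f=\frac1p\|\cdot\|^p$, $1<p<\infty$, there are a set $C$ and a projection $T$ for which no algorithm works. This holds even for affine variational inequalities, and even if we ask only for weak convergence with positive probability (Theorem 3.4).
3. In Euclidean spaces, let $a=\min\Lambda$, let $\psi$ be $L$-Lipschitz, let $T$ be quasi-nonexpansive and let $\operatorname{dist}(u,\Omega)\le d$. Any residual $\|x-R_ax\|$ above $aLd$ can be reached at a nearly fixed point of $T$, at a cost independent of the dimension. Below $aLd$, the worst-case cost is exponential in the dimension (Theorem 4.1).

The second result is the main one. It shows that, for general monotone $\psi$, no amount of relaxation, inertia, anchoring or projection built around $R_1$ can replace the additional access to $\psi$ used in [3]. We know of no earlier result of this kind. When $\psi$ itself can be evaluated, the complexity of monotone Lipschitz problems in Hilbert spaces is polynomial in the inverse accuracy [6, 12].

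Several ideas are borrowed. Small explicit steps and averaging go back to Bruck [13] and Passty [14]. Their non-Euclidean form and the method of resisting oracles are found in Nemirovski and Yudin [15]. Forcing a limiting procedure to change its answer infinitely often is an argument familiar from Gold [16] and Hansen [17]. Our passage to probability zero adapts the majority vote argument of recursion theory, as used by Jockusch and Soare [18].

## 2. Preliminaries

Write $B_\varrho=\{x\in E:\|x\|\le\varrho\}$ and $\mathbb N=\{1,2,\dots\}$. The Bregman distance is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

For a nonempty closed convex set $K$, the Bregman projection $proj_K^f(x)$ is the minimizer of $D_f(\cdot,x)$ on $K$. We keep the following hypotheses of [10].

**(A1)** $f:E\to\mathbb R$ is a Legendre function with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. On bounded sets it is bounded, uniformly Fréchet differentiable and totally convex.

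**(A2)** $\phi$ is convex and lower semicontinuous, $\psi$ is continuous and monotone, and for all $x,y,z\in C$:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\to0^+}g(tz+(1-t)x,y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

**(A3)** $T:C\to C$ has closed graph, $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$, and $T$ is Bregman totally quasi-asymptotically nonexpansive. The last condition means that $F(T)\ne\emptyset$ and

$$D_f(v,T^nx)\le D_f(v,x)+\nu_n\zeta(D_f(v,x))+\mu_n,\quad\forall x\in C,\ v\in F(T),\ n\in\mathbb N.$$

Here $\nu_n,\mu_n\ge0$ tend to zero, and $\zeta:\mathbb R^+\to\mathbb R^+$ is continuous and strictly increasing with $\zeta(0)=0$.

Under (A2), the bifunction $G$ also satisfies (C1)–(C4). The function $\frac1p\|\cdot\|^p$ on $\ell_p$, $1<p<\infty$, satisfies (A1).

Total convexity on bounded sets means that

$$\theta(\varrho,\eta)=\inf\{D_f(z,x):x\in B_\varrho,\ \|z-x\|=\eta\}>0\quad\text{for all }\varrho,\eta>0.$$

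Since $D_f(\cdot,x)$ is convex and vanishes at $x$,

$$D_f(z,x)\ge\frac{\theta(\varrho,\eta)}{\eta}\|z-x\|\quad\text{if }x\in B_\varrho\text{ and }\|z-x\|\ge\eta. \tag{2.1}$$

**Lemma 2.1.** *Assume (A1).*

1. [8] *$f$ and $\nabla f$ are bounded and uniformly continuous on bounded sets.*
2. [19] *Let $K$ be closed and convex and let $z\in K$. Then $z=proj_K^f(x)$ if and only if $D_f(y,z)+D_f(z,x)\le D_f(y,x)$ for all $y\in K$.*
3. *For all $\varrho,\Delta>0$, the set $\{x: D_f(v,x)\le\Delta\text{ for some }v\in B_\varrho\}$ is bounded.*

*Proof of (3).* The inequality $D_f(v+h,x)\ge0$ gives $\langle\nabla f(x),h\rangle\le f(v+h)-f(v)+\Delta$. Taking the supremum over $\|h\|\le1$ bounds $\nabla f$ on the set. Since $f(x)\le f(0)+\|\nabla f(x)\|\|x\|$, the growth condition in (A1) bounds $x$. ∎

**Lemma 2.2.** [1, 8] *Assume (A1), and let $h:C\times C\to\mathbb R$ satisfy (C1)–(C4).*

1. *For each $x\in E$ there is exactly one $z\in C$ with $h(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0$ for all $y\in C$.*
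2. *A point $x\in C$ satisfies $h(x,y)\ge0$ for all $y\in C$ if and only if $h(y,x)\le0$ for all $y\in C$. These points form a closed convex set.*

For fixed $x$, the first term of (1.2) is a bifunction of $(z,y)$ satisfying (C1)–(C4). Thus $R_\lambda:C\to C$ is well defined. When $g=0$ and $\phi=0$,

$$R_\lambda x=\operatorname*{argmin}_{z\in C}\{D_f(z,x)+\lambda\langle\psi(x),z\rangle\}. \tag{2.2}$$

**Lemma 2.3.** [20] *Under (A1) and (A3), the set $F(T)$ is closed and convex.*

**Definition 2.4.** Fix $E,f,C,T,u$ and a nonempty set $\Lambda\subset(0,\infty)$. A *$\Lambda$-method* draws a seed $\sigma$ uniformly from $[0,1]$. At step $n$ it does three things:

- it chooses a query $(y_n,\lambda_n)\in C\times\Lambda$ as a function of $\sigma,z_1,\dots,z_{n-1}$;
- it receives the answer $z_n=R_{\lambda_n}y_n$;
- it outputs $x_n\in E$ as a function of $\sigma,z_1,\dots,z_n$.

The method is *deterministic* if these functions do not depend on $\sigma$. Otherwise we require them to be Borel.

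Queries lie in $C$ because $C$ is the domain of $\psi$. A method has unlimited memory and computing power, and it knows $f$, $C$ and $T$ completely. An iteration that makes finitely many queries between outputs is covered by repeating its latest output.

We call $\psi$ *skew affine* if $\psi(x)=Ax+b$, where $b\in E^*$ and $A:E\to E^*$ is bounded and linear with $\langle Ax,x\rangle=0$ for all $x$. Such mappings are continuous and monotone.

## 3. Main Results

We first show that short orbits of $R_\lambda$ almost satisfy the inequality on which (1.3) relies.

**Lemma 3.1.** *Assume (A1) and (A2).*

*(1) For $x,y\in C$ and $z=R_\lambda x$,*

$$\lambda G(y,z)\le D_f(y,x)-D_f(y,z)-D_f(z,x)+\lambda\|\psi(x)-\psi(y)\|\,\|x-z\|. \tag{3.1}$$

*(2) Let $M:(0,\infty)\to(0,\infty)$ satisfy $\|\psi\|\le M(s)$ on $C\cap B_s$ for all $s$. Suppose that $B_\varrho$ meets $GMEP(g,\phi,\psi)$, and let $0<\varepsilon\le1$. There is $\bar\lambda(\varrho,\varepsilon)\in(0,1]$, depending only on $f,M,\varrho,\varepsilon$, such that*

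$$\lambda\sum_{i=1}^kG(y,R_\lambda^ix)\le D_f(y,x)-D_f(y,R_\lambda^kx)+\varepsilon \tag{3.2}$$

*whenever $x,y\in C\cap B_\varrho$, $0<\lambda\le\bar\lambda(\varrho,\varepsilon)$ and $0\le k\le1/\lambda$.*

*Proof.* By (1.2) and (C2),

$$\lambda G(y,z)\le\langle\nabla f(z)-\nabla f(x),y-z\rangle+\lambda\langle\psi(x)-\psi(y),y-z\rangle.$$

The first term on the right equals $D_f(y,x)-D_f(y,z)-D_f(z,x)$. By monotonicity, the second is at most $\lambda\langle\psi(x)-\psi(y),x-z\rangle$. This proves (1).

For (2), put $\Delta=1+\sup\{D_f(y,x):x,y\in B_\varrho\}$. Choose $s\ge\varrho$ such that $B_s$ contains the set in Lemma 2.1(3). Define

$$\eta=\frac{\varepsilon}{2M(s)},\qquad\bar\lambda(\varrho,\varepsilon)=\min\{1,\theta(s,\eta)/\varepsilon\}.$$

Let $\lambda\le\bar\lambda(\varrho,\varepsilon)$ and $w\in B_s$. Then $2\lambda M(s)\|z-w\|-D_f(z,w)\le\lambda\varepsilon$ for every $z$. This is immediate if $\|z-w\|\le\eta$, and it follows from (2.1) otherwise. Hence (3.1) gives

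$$\lambda G(y,R_\lambda w)\le D_f(y,w)-D_f(y,R_\lambda w)+\lambda\varepsilon,\quad\forall w,y\in C\cap B_s. \tag{3.3}$$

Let $v\in B_\varrho$ solve (1.1), so that $G(v,\cdot)\ge0$. By induction on $k\le1/\lambda$, inequality (3.3) with $y=v$ shows that

$$D_f(v,R_\lambda^kx)\le D_f(v,x)+k\lambda\varepsilon\le\Delta\quad\text{and}\quad R_\lambda^kx\in B_s.$$

Summing (3.3) along this orbit gives (3.2). ∎

In the next theorem, the single resolvent value in (1.3) is replaced by the farthest point of such an orbit.

**Theorem 3.2.** *Assume (A1)–(A3) and $\inf\Lambda=0$. Suppose that $\emptyset\neq\Omega\subset B_r$ and that $\|\psi\|\le M(s)$ on $C\cap B_s$ for all $s$, where $r>0$ and $M:(0,\infty)\to(0,\infty)$ are given. Define*

$$\begin{cases}x_1=u\in C,\quad y_n=T^nx_n,\\ \lambda_n\in\Lambda\ \text{ with }\ \lambda_n\le\bar\lambda\big(\max\{r+n,\|y_n\|\},1/n\big),\\ u_n=\text{a point of }O_n=\{R_{\lambda_n}^ky_n:0\le k\le1/\lambda_n\}\text{ farthest from }x_n,\\ Y_n=\{z\in C:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ Z_n=\bigcap_{i=1}^nY_i,\quad x_{n+1}=proj^f_{Z_n}(u),\end{cases} \tag{3.4}$$

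*where $\xi_n=\nu_n\sup_{v\in B_r}\zeta(D_f(v,x_n))+\mu_n+1/n$. Then $\{x_n\}$ is well defined and converges strongly to $proj^f_\Omega(u)$.*

*Proof.* **Step 1:** *The iteration is well defined.* The set $\Omega$ is closed and convex by Lemmas 2.2 and 2.3. So is $Y_n$, because $D_f(\cdot,u_n)-D_f(\cdot,x_n)$ is continuous and affine. For $v\in\Omega$, (3.2) and (A3) give

$$D_f(v,u_n)\le D_f(v,y_n)+1/n\le D_f(v,x_n)+\xi_n. \tag{3.5}$$

Thus $\Omega\subset Z_n$.

**Step 2:** *The sequence converges.* By Lemma 2.1(2),

$$D_f(v,x_n)+D_f(x_n,u)\le D_f(v,u),\quad\forall v\in\Omega, \tag{3.6}$$

and $D_f(x_m,x_n)\le D_f(x_m,u)-D_f(x_n,u)$ for $m\ge n$. Hence $\{x_n\}$ is bounded by Lemma 2.1(3), and $\{D_f(x_n,u)\}$ is nondecreasing and bounded. By (2.1), $\{x_n\}$ is a Cauchy sequence. Call its limit $x^*\in C$. Boundedness also gives $\xi_n\to0$.

**Step 3:** *The limit is fixed by $T$.* The sequence $\{u_n\}$ is bounded by (3.5) and Lemma 2.1(3). Since $x_{n+1}\in Y_n$, we have $D_f(x_{n+1},u_n)\to0$, so $u_n\to x^*$ by (2.1). The choice of $u_n$ now yields

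$$\max_{w\in O_n}\|w-x^*\|\to0. \tag{3.7}$$

In particular $T^nx_n\to x^*$. By (A3), also $T(T^nx_n)\to x^*$, and closedness gives $Tx^*=x^*$.

**Step 4:** *The limit solves (1.1).* Put $N_n=\lfloor1/\lambda_n\rfloor$ and $w_n=N_n^{-1}\sum_{k=1}^{N_n}R_{\lambda_n}^ky_n$. Then $\frac12\le\lambda_nN_n\le1$, and $w_n\to x^*$ by (3.7). Fix $y\in C$. For large $n$, (3.2) and the convexity of $G(y,\cdot)$ give

$$\lambda_nN_nG(y,w_n)\le D_f(y,y_n)-D_f(y,R_{\lambda_n}^{N_n}y_n)+1/n.$$

The right side tends to zero by (3.7) and Lemma 2.1(1). Lower semicontinuity gives $G(y,x^*)\le0$. By Lemma 2.2(2) and Step 3, $x^*\in\Omega$.

**Step 5:** *Identification of the limit.* By (3.6), $D_f(x^*,u)\le D_f(v,u)$ for all $v\in\Omega$. Hence $x^*=proj_\Omega^f(u)$. ∎

We turn to steps bounded away from zero. The next lemma constructs variational inequalities that have a whole segment of solutions. Any given query fails to distinguish all but finitely many of them from a problem with a single solution.

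**Lemma 3.3.** *Let $1<p<\infty$, $a>0$, $0<\gamma\le\frac12$, $X=\ell_p(\{0\}\cup\mathbb N)$ and $f=\frac1p\|\cdot\|^p$. There exist*

- *a closed convex set $Q\subset X$ on which $\|x\|_1\le3\gamma$, and a point $o\in Q$,*
- *a continuous affine function $t:X\to\mathbb R$ with $t(o)=0$,*
- *skew affine mappings $\psi^k$, $k\in\mathbb N\cup\{\infty\}$, which are $2\gamma$-Lipschitz and bounded by $2\gamma$ on $Q$,*

*with the following properties. Let $S^k$ and $R^k_\lambda$ denote the solution set and the explicit resolvent of the variational inequality for $\psi^k$ on $Q$. Then:*

1. *$S^\infty=\{o\}$, and for finite $k$ the set $S^k$ is a segment with $t(S^k)=[0,1]$;*
2. *$R_\lambda^kx\in S^k$ for all $k$, all $x\in Q$ and all $\lambda\ge a$;*
3. *for each $x\in Q$ and $\lambda\ge a$, we have $R_\lambda^kx=o=R_\lambda^\infty x$ for all sufficiently large $k$.*

*Proof.* Write $x(l)$ for the coordinates of $x$, and $e_l$ for the unit vectors of both $X$ and $X^*$. We use the conventions $x(\infty)=0$ and $e_\infty=0$. Let $H$ be a Lipschitz constant of $s\mapsto s^{p-1}$ on $[\gamma,2\gamma]$. Choose first $\kappa\in(0,1]$ and then $c\in(0,\gamma]$ such that

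$$H\kappa\le\frac{a\gamma}{2},\qquad\max\{c^{p-1},Hc\}<\frac{a\gamma\kappa}{4}. \tag{3.8}$$

Put $\tau(x)=(x(0)-\gamma)/\kappa$, $t=\tau/c$, $o=\gamma e_0$, and

$$Q=\Big\{x\in X:\ x(l)\ge0\text{ for }l\ge1,\ \ \sum_{l\ge1}x(l)\le\tau(x)\le c\Big\},$$

$$\psi^k(x)=\gamma\big[(1-x(k))e_0-\kappa(1-\tau(x))e_k\big].$$

The set $Q$ is an intersection of closed half-spaces, and $\|x\|_1\le\gamma+\kappa c+c\le3\gamma$ on it. The linear part of $\psi^k$ is $x\mapsto\gamma(x(0)e_k-x(k)e_0)$, which is skew. The stated bounds follow.

Let $\Sigma^k=\{x\in Q:\tau(x)=x(k)\}$. Then $\Sigma^\infty=\{o\}$, and for finite $k$,

$$\Sigma^k=\{o+s(\kappa e_0+e_k):0\le s\le c\}.$$

For $z\in Q$, put $\rho(z)=\tau(z)-z(k)\ge0$ and $z'=o+z(k)(\kappa e_0+e_k)\in\Sigma^k$. We have $z-z'=\kappa\rho(z)e_0+\sum_{l\ne0,k}z(l)e_l$. Therefore, for every $x\in Q$,

$$\|z-z'\|_1\le2\rho(z),\qquad\langle\psi^k(x),z-z'\rangle=\gamma\kappa(1-x(k))\rho(z)\ge\frac{\gamma\kappa}{2}\rho(z). \tag{3.9}$$

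(1) If $x\in\Sigma^k$ and $y\in Q$, then $\langle\psi^k(x),y-x\rangle=\gamma\kappa(1-x(k))\rho(y)\ge0$. If $x\in Q\setminus\Sigma^k$, then $\langle\psi^k(x),x'-x\rangle<0$ by (3.9). Thus $S^k=\Sigma^k$.

(2) By (2.2), $R_\lambda^kx$ minimizes the strictly convex function $\Theta(z)=D_f(z,x)+\lambda\langle\psi^k(x),z\rangle$ on $Q$. On $Q$, the coordinates of $\nabla f(x)$ are $x(l)^{p-1}$. So (3.8) gives $\|\nabla f(z')-\nabla f(x)\|_\infty<a\gamma\kappa/4$. If $\rho(z)>0$, convexity and (3.9) yield

$$\Theta(z)-\Theta(z')\ge\langle\nabla f(z')-\nabla f(x)+\lambda\psi^k(x),z-z'\rangle>\frac{(\lambda-a)\gamma\kappa}{2}\rho(z)\ge0.$$

Hence the minimizer lies in $S^k$.

(3) Let $k$ be finite. By (2), $R_\lambda^kx=o$ as soon as the derivative of $\Theta$ at $o$ in the direction $\kappa e_0+e_k$ is nonnegative. This derivative equals

$$\lambda\gamma\kappa\big(\tau(x)-x(k)\big)-\kappa\big(x(0)^{p-1}-\gamma^{p-1}\big)-x(k)^{p-1}.$$

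Since $x(0)^{p-1}-\gamma^{p-1}\le H\kappa\tau(x)\le\lambda\gamma\tau(x)/2$, it is at least

$$\lambda\gamma\kappa\Big(\frac{\tau(x)}2-x(k)\Big)-x(k)^{p-1}.$$

If $\tau(x)=0$, then $x=o$ and this expression is zero. If $\tau(x)>0$, it is positive for large $k$, because $x(k)\to0$. ∎

**Theorem 3.4.** *Let $E=\ell_p$, $1<p<\infty$, let $f=\frac1p\|\cdot\|^p$, and let $a,L>0$. There are a bounded closed convex set $C\subset E$ and a nonempty closed convex set $K\subset C$ such that $T=proj_K^f:C\to C$ satisfies (A3) with $\nu_n=\mu_n=0$, and the following holds.*

*For every $[a,\infty)$-method there is a skew affine mapping $\psi$, which is $L$-Lipschitz and bounded by $L$ on $C$, such that for $g=0$ and $\phi=0$:*

1. *$\Omega$ is nonempty;*
2. *with probability one, the outputs of the method do not converge weakly to a point of $\Omega$.*

*Proof.* We may assume that $L\le1$.

**Step 1:** *A family of problems.* Identify $E$ with the $\ell_p$-sum of copies of $X$ indexed by $j=(i,m)\in\mathbb N^2$. We call $j$ a *block*, $i$ its *row*, and the parity of $m$ its *parity*. In block $j$, apply Lemma 3.3 with $\gamma_j=L2^{-i-m-1}$ to obtain $Q_j$, $t_j$, $\psi_j^k$ and $S_j^k$. Regard $t_j$ as a continuous affine function on $E$. Put

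$$C=\prod_jQ_j,\qquad K=\{x\in C:\ t_{i,m}(x)+t_{i,m+1}(x)=1\text{ for all }i,m\}.$$

Since $\sum_j\gamma_j=L/2$, these are bounded closed convex subsets of $E$. The set $K$ is nonempty, as we may take every $t_j$ equal to $\frac12$.

The mapping $T=proj_K^f$ satisfies $F(T)=K$ and $T^n=T$. By Lemma 2.1(1) and (2), it has closed graph and $D_f(v,Tx)\le D_f(v,x)$ for $v\in K$. Thus (A3) holds with $\nu_n=\mu_n=0$.

A *configuration* is a map $\omega:\mathbb N^2\to\mathbb N\cup\{\infty\}$. A block $j$ is *active* if $\omega(j)<\infty$. Let $\psi^\omega$ act as $\psi_j^{\omega(j)}$ in block $j$. It is skew affine, $L$-Lipschitz and bounded by $L$ on $C$.

The function $f$ is a sum over blocks and $C$ is a product. By (2.2), the explicit resolvent therefore acts block by block. In each block it is continuous in $(x,\lambda)\in Q_j\times[a,\infty)$, being the unique minimizer of a jointly continuous function on the compact set $S_j^{\omega(j)}$. Hence all events used below are Borel. The common solution set is

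$$\Omega^\omega=K\cap\prod_jS_j^{\omega(j)}.$$

On $K$, the function $t_{i,m}$ equals $t_{i,1}$ for odd $m$ and $1-t_{i,1}$ for even $m$. Lemma 3.3(1) thus has two consequences.

- **(a)** Suppose that each row has a parity all of whose blocks are active. Then $\Omega^\omega\ne\emptyset$, since we can take $t_j=1$ in these blocks and $t_j=0$ in the others.
- **(b)** Let $b\in\{0,1\}$. If some block $(i,m)$ with $m\not\equiv b\pmod 2$ is inactive, then $t_{i,1}=b$ on $\Omega^\omega$.

**Step 2:** *Choice of the configuration.* Fix a method. Enumerate the nondegenerate subintervals of $[0,1]$ with rational endpoints as $I_1,I_2,\dots$. Let $P_i$ be the uniform probability on $I_i$. Each row $i$ carries a *target* $b_i\in\{0,1\}$, initially $0$. Start from the configuration $\omega^0$ with no active block.

At stage $n\ge1$, run the method for $n$ steps on $\omega^{n-1}$, and let $\tilde x_n(\sigma)$ be its $n$th output. This run is defined whether or not a common solution exists. For each $i\le n$, do the following in order.

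- If $P_i\{\sigma:|t_{i,1}(\tilde x_n(\sigma))-b_i|<\frac13\}>\frac23$, replace $b_i$ by $1-b_i$.
- Select the first inactive block $(i,m)$ with $m\equiv b_i\pmod2$.

Obtain $\omega^n$ from $\omega^{n-1}$ by giving the $n$ selected blocks a finite value $k_n$, chosen as follows. For a fixed seed, the run above makes only $n$ queries. By Lemma 3.3(3), none of their answers changes if the value is large enough. By dominated convergence, we can choose $k_n$ so that the set $W_n$ of seeds for which some of these answers changes has measure at most $2^{-n}$. For $\sigma\notin W_n$, the first $n$ steps on $\omega^{n-1}$ and on $\omega^n$ coincide.

Each block is changed at most once, so there is a limit configuration $\omega$. We take $\psi=\psi^\omega$. In each row, some parity is selected at infinitely many stages, and all blocks of that parity become active. By (a), $\Omega=\Omega^\omega$ is nonempty.

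**Step 3:** *The run on $\omega$.* Let $x_n(\sigma)$ be the outputs of the method on $\omega$. Suppose that $\sigma\notin\bigcup_{l\ge n}W_l$. Then the first $n$ queries and answers are the same on all the configurations $\omega^l$, $l\ge n-1$.

The resolvent acts block by block, and each block of $\omega$ agrees with that of $\omega^l$ for large $l$. Hence $\omega$ gives the same answers to these queries, and $x_n(\sigma)=\tilde x_n(\sigma)$. By the Borel–Cantelli lemma, for almost every $\sigma$,

$$x_n(\sigma)=\tilde x_n(\sigma)\quad\text{for all large }n. \tag{3.10}$$

**Step 4:** *Row $i$ limits success on $I_i$.* Call $\sigma$ *successful* if it satisfies (3.10) and $\{x_n(\sigma)\}$ converges weakly to a point of $\Omega$. We construct a Borel set $A_i$ that contains all successful seeds and has $P_i(A_i)\le\frac23$.

Suppose first that the target of row $i$ is eventually equal to a constant $b$. Only finitely many blocks of the other parity in this row are active, so $t_{i,1}=b$ on $\Omega$ by (b). Put

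$$A_i=\{\sigma:t_{i,1}(\tilde x_n(\sigma))\to b\}.$$

This set contains the successful seeds, because $t_{i,1}$ is weakly continuous. The target is not changed at any late stage, so Fatou's lemma gives

$$P_i(A_i)\le\liminf_{n\to\infty}P_i\big\{|t_{i,1}(\tilde x_n)-b|<\tfrac13\big\}\le\tfrac23.$$

Suppose next that the target changes infinitely often. Let $A_i$ be the set of seeds for which $t_{i,1}(\tilde x_n)$ converges. For each $b\in\{0,1\}$, the target leaves $b$ at infinitely many stages. By the reverse Fatou lemma, the event

$$\big\{|t_{i,1}(\tilde x_n)-b|<\tfrac13\text{ for infinitely many }n\big\}$$

has $P_i$-probability at least $\frac23$. The intersection of these two events has probability at least $\frac13$ and is disjoint from $A_i$. Again $P_i(A_i)\le\frac23$.

**Step 5:** *Success has probability zero.* The Borel set $A=\bigcap_iA_i$ contains all successful seeds. It occupies at most two thirds of every interval $I_i$. By the Lebesgue density theorem, $A$ is a null set. Since (3.10) holds almost surely, assertion (2) follows. ∎

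The two theorems combine into an exact condition on the steps.

**Corollary 3.5.** *Let $E=\ell_p$, $1<p<\infty$, and $f=\frac1p\|\cdot\|^p$. For a nonempty set $\Lambda\subset(0,\infty)$, the following are equivalent.*

1. *$\inf\Lambda=0$.*
2. *For all $C,T,u,r,M$ as in Theorem 3.2, some deterministic $\Lambda$-method converges strongly to $proj_\Omega^f(u)$ for all $(g,\phi,\psi)$ satisfying the hypotheses imposed on them there.*
3. *For every bounded $C$ and every Bregman projection $T$ onto a nonempty closed convex subset of $C$, some $\Lambda$-method has the following property. It converges weakly to a point of $\Omega$ with positive probability whenever $g=0$, $\phi=0$, $\psi$ is skew affine with $\|\psi\|\le1$ on $C$, and $\Omega\ne\emptyset$.*

*Proof.* Iteration (3.4) is a deterministic $\Lambda$-method, so (1) implies (2). Statement (3) is a weakening of (2). If $a=\inf\Lambda>0$, then Theorem 3.4 with $L=1$ contradicts (3). ∎

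**Remark 3.6.** In Theorem 3.4, each of the two problems is trivial by itself. One evaluation of $T$ gives a fixed point, and by Lemma 3.3(2) one evaluation of $R_\lambda$ solves the variational inequality. Moreover, a single value of $\psi^\omega$ on $C$ determines $\omega$, and hence $\Omega$. The obstruction appears only when a common solution is required and $\psi$ is seen through the resolvent.

## 4. Computational Cost

The experiments in [10] record how the number of iterations grows with the dimension. We now determine when the worst-case cost must depend on the dimension.

Let $E$ be a Hilbert space and $f=\frac12\|\cdot\|^2$, and assume (A2). Let $\psi$ be $L$-Lipschitz, and let $T$ be quasi-nonexpansive, that is, $\|Tx-v\|\le\|x-v\|$ for $x\in C$ and $v\in F(T)$. Suppose that some $v\in\Omega$ satisfies $\|u-v\|\le d$, where $u\in C$ and $d>0$ are given. For $a,\delta,\varepsilon>0$, call $x\in C$ a *$(\delta,\varepsilon)$-solution* if

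$$\|x-R_ax\|\le\delta d\quad\text{and}\quad\|x-Tx\|\le\varepsilon d.$$

**Theorem 4.1.** *In this setting the following hold.*

1. *If $\delta\ge aL+\varepsilon$, a deterministic $\{a\}$-method finds a $(\delta,\varepsilon)$-solution with at most $1+4\varepsilon^{-2}$ queries.*
2. *If $\delta<aL-\varepsilon$, there is $c>0$, depending only on $aL,\delta,\varepsilon$, with the following property. For every $N\ge2$ there are $C\subset\mathbb R^{N+1}$, a metric projection $T$ and $u\in C$ such that, for every $[a,\infty)$-method and every $n$, some instance with $g=0$, $\phi=0$, $d=1$ and skew affine $L$-Lipschitz $\psi$ satisfies*

$$\Pr\{x_n\text{ is a }(\delta,\varepsilon)\text{-solution}\}\le(n+1)e^{-cN}.$$

*Proof.* (1) Let $z=R_ax$. Inequality (3.1) with $y=v$ gives $\langle x-z,z-v\rangle\ge-aL\|x-v\|\|x-z\|$. Hence

$$\langle x-z,x-v\rangle\ge\|x-z\|\big(\|x-z\|-aL\|x-v\|\big). \tag{4.1}$$

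Start with $x_1=u$ and $Z_0=C$. Given $x_n$, compute $z_n=R_ax_n$, and stop if $x_n$ is a $(\delta,\varepsilon)$-solution. If not, set

$$Y_n=\begin{cases}\{y:\langle x_n-z_n,x_n-y\rangle\ge\varepsilon d\|x_n-z_n\|\}&\text{if }\|x_n-z_n\|>\delta d,\\ \{y:\|y-Tx_n\|\le\|y-x_n\|\}&\text{otherwise.}\end{cases}$$

Then put $Z_n=Z_{n-1}\cap Y_n$ and $x_{n+1}=P_{Z_n}u$.

If $v\in Z_{n-1}$, then $\|x_n-v\|\le\|u-v\|\le d$. So $v\in Y_n$, by (4.1) in the first case and by quasi-nonexpansiveness in the second. By induction, $v$ belongs to every $Z_n$.

In both cases $\operatorname{dist}(x_n,Y_n)\ge\varepsilon d/2$. By Lemma 2.1(2), after $n$ cuts,

$$\frac{n\varepsilon^2d^2}{4}\le\sum_{i=1}^n\|x_{i+1}-x_i\|^2\le\|x_{n+1}-u\|^2\le d^2.$$

Thus at most $4\varepsilon^{-2}$ cuts are made.

(2) Fix $\kappa$ with $\delta+\varepsilon<\kappa<aL$. Put

$$\beta=aL\kappa>\kappa^2,\qquad m=1+\frac1{\beta(\beta-\kappa^2)},\qquad\vartheta=\frac{\beta-\kappa^2}{2(1+\beta)}\in\big(0,\tfrac12\big).$$

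Write the points of $\mathbb R\times\mathbb R^N$ as $x=(\kappa\tau,y)$. Let

$$C=\{(\kappa\tau,y):\|y\|\le\tau\le1\},\qquad T(\kappa\tau,y)=(\kappa,y),\qquad u=(\kappa,0).$$

So $C$ is a truncated circular cone and $T$ is the projection onto its base. For a unit vector $w\in\mathbb R^N$, define the skew affine $L$-Lipschitz mapping

$$\psi^w(\kappa\tau,y)=L\big(m-\langle y,w\rangle,\ \kappa(\tau-m)w\big).$$

The point $v=(\kappa,w)$ is fixed by $T$ and has distance $1$ from $u$. It belongs to $\Omega$, because

$$\langle\psi^w(v),x-v\rangle=L(m-1)\kappa\big(\tau-\langle y,w\rangle\big)\ge0,\quad\forall x\in C.$$

We claim that, for $x=(\kappa\tau,y)\in C$ and $\lambda\ge a$,

$$\langle y,w\rangle\le\vartheta\tau\quad\Longrightarrow\quad R_\lambda x=0. \tag{4.2}$$

Write $s=\langle y,w\rangle\le\tau$ and $\beta'=\lambda L\kappa\ge\beta$. The point $R_\lambda x=P_C(x-\lambda\psi^w(x))$ is $0$ exactly when $x-\lambda\psi^w(x)$ has nonpositive inner product with every point of the base. The largest such inner product is

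$$J=\kappa^2\tau-\beta'(m-s)+\|y+\beta'(m-\tau)w\|.$$

For $b>0$ we have $\|y+bw\|\le b+s+\|y\|^2/(2b)$. Using also $\|y\|^2\le\tau$, we obtain

$$J\le\kappa^2\tau-\beta'(\tau-s)+s+\frac{\tau}{2\beta(m-1)}\le(1+\beta)s-\frac{\beta-\kappa^2}{2}\,\tau.$$

The last expression is nonpositive when $s\le\vartheta\tau$. This proves (4.2).

Choose $w$ uniformly on the unit sphere, independently of the seed. The spherical cap $\{w:\langle e,w\rangle\ge\vartheta\}$, with $\|e\|=1$, has measure at most $e^{-N\vartheta^2/2}$ [21, Lemma 2.2]. Since $\|y\|\le\tau$ on $C$, a fixed point of $C$ violates the hypothesis of (4.2) with probability at most $e^{-cN}$, where $c=\vartheta^2/2$.

Run the method with every answer equal to $0$. Its first $n$ queries and its $n$th output do not depend on $w$. With probability at least $1-(n+1)e^{-cN}$, all the queries satisfy the hypothesis of (4.2), and so does the output if it lies in $C$. In that event the true run coincides with this run. Its output either lies outside $C$, or is a point $x=(\kappa\tau,y)$ with

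$$\|x-R_ax\|+\|x-Tx\|\ge\kappa\tau+\kappa(1-\tau)=\kappa>\delta+\varepsilon.$$

In neither case is it a $(\delta,\varepsilon)$-solution. By Fubini's theorem, some $w$ gives the asserted bound. ∎

**Remark 4.2.** Exponential growth is the correct order in Theorem 4.1(2). By (4.1), $\|x-R_ax\|\le(1+aL)\|x-v\|$, and also $\|x-Tx\|\le2\|x-v\|$. Put $\eta=\min\{\delta/(1+aL),\varepsilon/2\}$. A maximal $\eta d$-separated subset of $\{x\in C:\|x-u\|\le d\}$ then contains a $(\delta,\varepsilon)$-solution, and it has at most $(1+2/\eta)^{N+1}$ points. For fixed $aL,\delta,\varepsilon$, the worst-case number of queries needed to succeed with probability $\frac12$ is therefore bounded in $N$ when $\delta\ge aL+\varepsilon$, and is $e^{\Theta(N)}$ when $\delta<aL-\varepsilon$.
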